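# Provably Convergent but Doubly Exponentially Slow: Pattern Formation by Memoryless Grid Robots with a Large Fixed Sensing Range

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the swarm model of Coppola, Guo, Gill and de Croon. Identical memoryless robots on the square grid share a compass, sense nearby robots, and move one at a time, in random order, until they stop in a desired pattern. For every square sensor of fixed range $r\ge 500$, we construct arbitrarily large patterns with two properties. First, random safe moves form the pattern with probability one from every connected start. Second, every memoryless controller that forms it with the same sensor needs $2^{2^{\Omega(N)}}$ expected moves from the worst start, where $N$ is the number of robots. The bound is unconditional and allows unsafe controllers tailored to the pattern. Among patterns with the first property, it is tight up to the constant in the top exponent. One more unit of range lowers the time for our patterns to $2^{\mathrm{poly}(N)}$. The construction also limits verification. Even when the desired local states determine a unique static pattern at each size in an arithmetic progression, convergence at all these sizes is undecidable if the range is part of the input. For one fixed range and set of states, convergence at a size given in binary is EXPSPACE-complete.

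## 1 Introduction

A robot without memory or communication can only react to what it sees. If a swarm of such robots is to hold a pattern, each robot must stand still whenever its view is one that occurs in the pattern. Coppola et al. (2018) turned this necessity into a design method. Robots in these *desired states* wait, and the others make random moves that avoid collisions and keep the swarm connected. The designer checks that the pattern is the only static configuration and then applies a local test for convergence.

That work leaves two questions open. The first concerns time. Convergence is slow in simulation, and the authors propose to optimize the state-action map or the waiting times, or to add range or memory. The second concerns verification. Their local test is independent of the swarm size but restrictive, and they ask how far it can be relaxed.

This article establishes limits on both kinds of improvement.

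- **Time (Theorem 1).** For every fixed range $r\ge500$, some patterns that the method always forms take doubly exponential expected time from the worst start. This holds for every memoryless choice of actions and waiting probabilities. Up to the constant in the top exponent, no pattern formed by the method is slower. At range $r+1$, the same patterns take time $2^{\mathrm{poly}(N)}$.
- **Verification (Theorem 2).** No algorithm that accepts arbitrary ranges decides whether all patterns of a family are formed, even when they share their desired states and each is known to be unique. For one fixed family, the question for a single size, written in binary, is EXPSPACE-complete.

The patterns are built for this purpose and the constants are large. We prove no lower bound for the range-one sensor of the original experiments.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 constructs the patterns, and Section 5 proves uniqueness and determines when they emerge. Sections 6 and 7 derive the two theorems. Sections 8 and 9 discuss their scope and the remaining questions.

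## 2 Related work and research context

The closest work is that of Coppola et al. (2018, 2019a), who give sufficient conditions for convergence and measure its speed in simulation. Coppola et al. (2019b) tune action probabilities with a PageRank-based objective. We know of no earlier superpolynomial lower bound, over all controllers, on the formation time in this model.

Related models have positive results. Oblivious grid robots can gather in a quadratic number of rounds (Fischer et al. 2017). Oblivious particles with a common orientation can elect a leader by moving (Chalopin et al. 2025). In the plane, robots with limited visibility can form large connected patterns from a near-gathering, subject to a symmetry condition (Hahn et al. 2024).

It is well known that moving objects can compute. Examples include sliding blocks (Hearn and Demaine 2005) and oblivious robots that store data in their positions (Di Luna et al. 2017). Verification over all system sizes is undecidable for finite-state processes (Apt and Kozen 1986), and Dumitrescu et al. (2004) prove an undecidability result for modular robots with internal states. Fatès et al. (2021) give tiling constraints for which self-stabilization by a cellular automaton is computationally hard.

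Our setting adds two difficulties. We choose only the pattern, and the controller is chosen afterwards to be as fast as possible. The pattern must therefore force the computation on every controller. Moreover, it must emerge from every connected start, including starts that encode nothing.

We borrow several ideas. Space-bounded probabilistic machines can run for doubly exponential time (Gill 1977). Chains that reset after a wrong action are standard hard instances in reinforcement learning (Koenig and Simmons 1996), as are indistinguishable states that require different actions (Singh et al. 1994). The rightward pushes of Section 5 are the moves of the facilitated exclusion process (Gabel et al. 2010). Our contribution is a pattern that forces such a computation, together with the analysis of all initial configurations.

## 3 Problem Definition

Distances in $\mathbb Z^2$ use the maximum norm, and two sites are **adjacent** if they are at distance 1. The unit vectors $e_1,e_2$ point right and up. A **configuration** is a finite set $C$ of $N\ge2$ occupied sites. The robots obey the following constraints.

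- **C1:** They are identical, anonymous and memoryless, and do not communicate.
- **C2:** A robot at $x$ sees the window $W(x)=\{y:\|y-x\|\le r\}$. Its **state** is $(C-x)\cap W(0)$, and the other robots in $W(x)$ are its **neighbors**.
- **C3:** A move takes a robot to an empty adjacent site.

As in the formal analysis of Coppola et al. (2018), we make three assumptions.

- **A1:** The initial configuration is **connected** under the neighbor relation.
- **A2:** The robots agree on the directions of the axes.
- **A3:** One robot moves at a time.

**Definition 1.** A **pattern** $P$ is a connected configuration, considered up to translation. The states of its robots form the set $\mathcal S_{des}(P)$ of **desired** states. A move is **safe** if the mover's former neighbors, together with its new position, form a connected configuration. It is **legal** if it is safe and the mover's state is not desired. A configuration without legal moves is **static**. The pattern is **unique** if it is the only static connected configuration of its size.

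**Definition 2.** A **controller** assigns a weight $\lambda(s,a)\ge0$ to each state $s$ and each move $a$ possible in $s$. At each step, one move in the swarm is chosen with probability proportional to its weight. If all weights vanish, the swarm stops. The controller **forms** $P$ if, from every connected configuration of $|P|$ robots, the swarm almost surely stops in $P$. The **baseline** divides weight 1 equally among the legal moves of each state that has any.

This definition covers activating a random robot and letting it move or wait with probabilities that depend on its state. We count only actual moves. A controller may depend on $P$ and need not be safe. However, any controller that forms $P$ gives weight zero to every move in a desired state.

Safe moves preserve connectivity, because a path through the mover can be rerouted among its former neighbors and its new position. We will often use the following kind.

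**Proposition 1.** *Let $r\ge2$ and $e\in\{\pm e_1,\pm e_2\}$. Call a move from $x$ to $x+e$ a **push** if $x-e$ is occupied. Every push is safe.*

*Proof.* We have $W(x)\subseteq W(x-e)\cup W(x+e)$, and $x-e$ and $x+e$ are at distance 2. ∎

The next bound is the one that our construction matches.

**Proposition 2.** *Fix $r$. The baseline forms $P$ if and only if legal moves lead to $P$ from every connected configuration of $N=|P|$ robots. In that case $2^{O(N)}$ legal moves always suffice, and the baseline makes $2^{2^{O(N)}}$ moves in expectation.*

*Proof.* A tour of a spanning tree describes a connected configuration, so there are at most $(2r+1)^{4N}$ of them up to translation. This bounds the length of a shortest legal sequence to $P$.

The baseline chooses each legal move with probability at least $1/(8N)$. If $P$ is always reachable within $L$ moves, each block of $L$ steps therefore succeeds with probability at least $(8N)^{-L}$. The expected number of moves is at most
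$$L(8N)^L. \tag{1}$$
The converse is immediate. ∎

## 4 Method Description

Our pattern is a solid rectangle with isolated empty sites, called **holes**. An interior robot can move only into an adjacent hole. A line of hole clusters serves as the tape of a machine.

To forbid a move on the tape, we copy the view of the robot that would make it into another part of the rectangle, the *library*. That view then occurs in the pattern, so every controller must freeze it.

### 4.1 Machines and Their Encoding

A **machine** has three disjoint finite alphabets: left symbols, heads and right symbols. Some heads are **final**. A **machine word** of size $n$ has the form $\vdash u\,h\,v\dashv$, where $u$ consists of left symbols, $h$ is a head, $v$ consists of right symbols, and $|u|+|v|=n$.

There are finitely many rules $ab\to cd$. Each has exactly one head on its left side and turns machine words into machine words. We require that some rule applies to a machine word if and only if its head is not final. This is the usual rewriting description of a nondeterministic Turing machine on $n$ squares. The machine **can always halt at size $n$** if a final head is reachable from every machine word of size $n$.

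One robot move will flip one bit, so we split the rules into single flips. The **bits** are:

- the machine's symbols, including the heads, $\vdash$ and $\dashv$;
- four new symbols $\alpha,\omega,\diamond,\star$;
- two **flags** $t,t'$ for each rule $t$.

Number the bits $1,\dots,\beta$. A **letter** is a set of bits, written without braces. Rule $t:ab\to cd$ is performed on two consecutive letters by the eight flips
$$(a,b)\to(at,b)\to(t,b)\to(t,\emptyset)\to(tt',\emptyset)\to(tt',d)\to(tt'c,d)\to(t'c,d)\to(c,d). \tag{2}$$
Each of the seven intermediate pairs identifies its rule and stage. Its first letter contains a flag and its second does not.

**Definition 3.** A **plain word** of size $n$ is $\alpha\alpha\vdash uhv\dashv\omega\omega$, where the middle is a machine word of size $n$. A **running word** is a plain word, possibly with one occurrence of the left side of a rule replaced by an intermediate pair of that rule. The **idle word** of size $n$ is $\alpha\alpha\diamond^{n+3}\omega\omega$. A triple of letters is **admissible** if it occurs consecutively in a running or idle word of some size.

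All these words have length $n+7$. The **enabled** flips are as follows.

- In a plain word with a non-final head, they are the first flips of the applicable rules.
- In a plain word with a final head, the only one adds $\star$ to the head's letter.
- In any other running word, the only one is the next flip in (2).
- In the idle word there are none.

No running or idle word contains $\star$.

**Lemma 1.**

1. *In running and idle words, whether a flip of a letter is enabled depends only on the triple centered on that letter.*
2. *A word of length $n+7$ that begins with $\alpha\alpha$, ends with $\omega\omega$ and has only admissible triples is running or idle.*

*Proof.* (1) If the left or middle letter contains a flag, the triple contains the whole intermediate pair, which determines the enabled flip. If the right letter contains a flag, no flip of the middle letter is enabled.

Suppose that the triple has no flag. If its middle or right letter is a head, the word is plain, and these two letters determine the enabled flips of the middle one. Otherwise there are none.

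(2) No triple contains two flagged letters, and each flagged letter forms an intermediate pair with its successor. Replace all these disjoint pairs by the left sides of their rules. The new letter at a position depends only on the old letter there and its predecessor. Hence each consecutive pair of the new word occurs in a plain or idle word.

The new word therefore has the form $\alpha^+\diamond^+\omega^+$ or $\alpha^+\vdash uhv\dashv\omega^+$. Since $\alpha\alpha\alpha$ and $\omega\omega\omega$ are not admissible, it is idle or plain. Each replaced pair contributed a head, so no pair was replaced in the first case and at most one in the second. ∎

### 4.2 Local States of the Tape

Put $D=7(\beta+1)$. Choose $k$ so that $2^k$ is at least $96(\beta+2)$ times the number of admissible triples. Take any range
$$r\ge\max\{D+4k+10,\;12k+60\}, \tag{3}$$
and set $p=\lfloor2r/3\rfloor$ and $q=\lfloor r/2\rfloor$. Then
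$$p+4k+20\le r,\qquad r+3\le p+q,\qquad 2p\le q+r,\qquad \max\{q+2,\,4k+11\}\le p. \tag{4}$$

A **cell** with letter $A$ consists of $\beta+2$ holes in one column. Two are in rows $0$ and $D$. For each bit $i$, there is a hole in row $7i+1$ if $i\in A$, and in row $7i$ otherwise. A flip of bit $i$ is thus a vertical push by the robot in the other of these two rows.

**Definition 4.** In an otherwise full plane, place cells carrying an admissible triple in columns $-p,0,p$. The state of a robot adjacent to a hole of the middle cell is a **tape state**. It is **enabled** if that robot performs an enabled flip. An **end state** is defined in the same way, with cells $\omega,\omega$ in columns $-p,0$, no third cell, and all columns beyond $p$ empty.

A robot in a tape state sees all three cells and every site within distance 4 of their holes. Its state therefore determines both the triple and its own position relative to the cells. By Lemma 1, being enabled is a property of the state. Let $s_1,\dots,s_m$ be the tape states that are not enabled. Each triple gives $8(\beta+2)$ tape states, so $12m\le2^k$.

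### 4.3 The Desired Pattern

A **label** is a horizontal or vertical segment containing $k+1$ holes, including its two ends, with consecutive holes at distance 3 or 4. Its other sites are occupied, and its ends are at distance at most $4k$. We use $12m$ labels with different sequences of gaps.

The **library** has $m$ **bays**, with centers $o_j=(x_j,0)$ given by
$$x_j=-q-r-1-(m-j)(2r+12).$$
The window $W(o_j)$ is filled with a copy of $s_j$. Twelve labels surround it. For each $u\in\{-p,0,p\}$:

- two labels start at $(x_j+u,\pm(r+1))$ and run to the right;
- two labels start at $(x_j\pm(r+1),u)$ and run upward.

The robot at $o_j$ thus just fails to see its labels. The rightmost library holes lie in column $-q$.

**Definition 5.** For a word $w=w_0\cdots w_\ell$, the **block** $B(w)$ is the rectangle
$$[x_1-r-11,\;(\ell+1)p]\times[-2r,\;2r],$$
fully occupied except for the library holes and, for each $i$, the holes of a cell with letter $w_i$ in column $ip$. We call this cell $i$. For $n\ge1$, the pattern $P_n$ is the block of the idle word of size $n$.

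```
+-------------------------------------------------------------+
|   - - -         - - -                                       |
|  |     |       |     |    :    :    :           :    :      |
|  | s_1 |  ...  | s_m |    :    :    :    ...    :    :      |
|  |     |       |     |   w_0  w_1  w_2              w_l     |
|   - - -         - - -                                       |
+-------------------------------------------------------------+
         library                        tape
```
**Fig. 1** A block, not to scale. The inner dashes are labels and the dotted columns are cells.

Every block of a word of length $n+7$ has $N_n=\gamma n+\gamma'$ robots, where $\gamma=(4r+1)p-\beta-2$ and $\gamma'$ do not depend on $n$.

The set $\mathcal S_{des}(P_n)$ is the same for all $n\ge1$. Indeed, increasing $n$ inserts one period into a $p$-periodic stretch of at least $5p-1\ge(2r+1)+p$ columns. This does not change the set of windows.

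**Lemma 2.** *Let $w$ be running or idle. Then $B(w)$ has the following properties.*

1. *Holes are at distance at least 3 from each other and at least 10 from the boundary. Two holes at distance at most 4 are consecutive holes of a label. Each label occurs exactly once.*
2. *A robot adjacent to a hole in a column $\le0$ either is a bay center or sees a whole label.*
3. *A robot adjacent to a hole of cell $i$ has a tape state for $(w_{i-1},w_i,w_{i+1})$ if $1\le i<\ell$, and an end state if $i=\ell$. Such states contain no label.*
4. *Boundary robots, and robots adjacent to holes in columns $\le0$, see no cells other than $0$, $1$ and $\ell$.*

*Proof.* (1) The holes of a cell are at least 6 apart. Those of a copied state lie within $p+1$ columns and $D+1$ rows of the bay center. Labels of different bays are at least 10 apart. The remaining distance claims follow from (3) and (4). Any occurrence of a label is a chain of $k+1$ holes with gaps at most 4. It is therefore one of the placed labels, and its gaps identify which.

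(2) A robot adjacent to a label hole sees that label. A robot adjacent to a hole of cell 0 sees the label starting at $(-q,0)$.

Any other robot in question is at $o_j+(u,v)$ with $|u|\le p+2$ and $|v|\le D+2$. If $u\ne0$, it sees the middle vertical label on its side of the bay, since $D+2+4k\le r$. If $u=0$ and $v\ne0$, it sees the middle horizontal label on its side.

(3) The robot is within one column of cell $i$. As $p+q\ge r+3$ and $2p\ge r+3$, it sees neither a library hole nor cell $i\pm2$. It does not see past the top or bottom, and sees past the right side only if $i=\ell$.

(4) Top and bottom robots see none of the rows $0,\dots,D$. The other cases follow from $2p\ge r+3$. ∎

### 4.4 Agent Behavior on a Block

From now on, "desired" and "legal" refer to $P_n$.

**Lemma 3.** *Let $w$ be a running word of size $n$. In $B(w)$, the possible moves of robots whose states are not desired are exactly the enabled flips of $w$. All of them are legal.*

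*Proof.* Only boundary robots and robots adjacent to holes can move. By Lemma 2(3,4), all of these have the same state as in $P_n$, except possibly those at cells $1,\dots,\ell-1$. The latter have tape states. A tape state that is not enabled is desired, because it occurs at a bay center.

An enabled state shows exactly one empty adjacent site. A robot of $P_n$ with this property is adjacent to a hole. By Lemma 2, it sees a label, is a bay center, has an end state, or has a tape state of the idle word. None of these states is enabled, so enabled states are not desired.

Finally, the only move available in an enabled state is the flip, which is a push. ∎

Thus, from a running block, every controller that forms $P_n$ must execute the machine until $\star$ appears.

## 5 Checking that the pattern is unique and emerges

We now consider arbitrary connected configurations of $N=N_n$ robots.

### 5.1 Preliminaries

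Let $\Phi(C)$ count the horizontally adjacent pairs of robots in $C$. A **sentinel** is a robot that can make a rightward push: its left site is occupied and its right site is empty.

A rightward push destroys one pair and creates at most one, so it never increases $\Phi$. It preserves the number of robots in each row. It never moves a leftmost robot, and connectivity keeps all robots within $rN$ columns of that one. Any sequence of rightward pushes therefore has length at most $rN^2$.

**Definition 6.** A configuration is **settled** if no rightward push is legal and no legal move decreases $\Phi$.

In a settled configuration, every sentinel has a desired state. We treat the cases $\Phi=0$ and $\Phi>0$ in turn.

### 5.2 Configurations Without Horizontal Contacts

**Lemma 4.** *From any connected configuration of $N_n$ robots with $\Phi=0$, a sequence of $O(N^4)$ legal moves leads to $P_n$.*

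*Proof.* Every desired state contains four consecutive robots in a row. Indeed, its window contains three rows and four columns of the rectangle, and these twelve sites include at most two holes. Every desired state also has a robot directly above or below its center. We only move robots whose states lack one of these two features.

*Step 1: reaching a single row.* Suppose that $\Phi=0$ and at least two rows are occupied. Take a robot $x$ in the top row. Move it to $x-e_2$ if that site is empty. Otherwise move it to $x-e_2+e_1$, which is empty because $\Phi=0$.

All neighbors of $x$ are within distance $r$ of $x-e_2$. That site is either the new position or a robot adjacent to it, so the move is safe.

Now $\Phi\le2$. Make rightward pushes until $\Phi=0$ again. No four consecutive robots appear, so all these moves are legal. Each such round lowers the total height above the bottom row. After at most $rN^2$ rounds, only one row remains.

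*Step 2: closing the gaps.* In a single row, no state is desired. Shift the leftmost run of consecutive robots one step right, front robot first. Every move except the last is a push. The last is made by the leftmost robot, which loses no neighbor. Repeat until the row has no gaps. This takes $O(N^2)$ moves.

*Step 3: building the pattern.* Choose coordinates so that the row is $[0,N-1]\times\{0\}$ and the lower left corner of the target is the origin. The target's bottom row is already in place. Fill its other occupied sites column by column from the left, and upward within each column.

Let $(i,j)$ be the next site. The right end $(z,0)$ of the row lies to the right of the target rectangle. Move that robot up to $(z,2)$, left to $(i+1,2)$, up to $(i+1,j+1)$, and diagonally to $(i,j)$. This route is empty. Before each move, the robot has nobody directly above or below it, so its state is not desired.

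To check safety, let $Y$ consist of the rest of the row and all sites of the rectangle that precede $(i,j)$, including holes. Within the first quadrant, $Y$ is closed under steps left and down. Its intersection with any window is therefore connected by axis steps. The other robots occupy $Y$ except for holes, and no two holes are adjacent. The mover's neighbors are thus connected by steps of length at most 2. One of them is always within distance 3 of the mover, so it remains a neighbor after the move.

Each route has length $O(N)$, which completes the count. ∎

### 5.3 Settled Configurations With Horizontal Contacts

**Lemma 5.** *A settled connected configuration $C$ of $N_n$ robots with $\Phi(C)>0$ is a translate of $B(w)$, for a running or idle word $w$ of size $n$.*

*Proof.* We recover the boundary, the library and the tape, in that order.

*Step 1: the boundary.* Call a robot of $C$ a *rim robot* if its state is that of a boundary robot of $P_n$. Every sentinel of $P_n$ is on the right side or immediately left of a hole.

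Since $\Phi(C)>0$, there is a sentinel in $C$. Take a rightmost one. If its state showed a hole to its right, it would also show two consecutive robots beyond that hole. Their run would end in a sentinel further right. So it is a rim robot.

Let $x$ be any rim robot, and let $y$ be one of the two robots that its state shows next to it along the boundary. Then $y$ has an outward push that lowers $\Phi$. The push is horizontal at a corner or on a vertical side, and vertical otherwise. As $C$ is settled, the state of $y$ is desired. At least three sites adjacent to $y$ are empty, so $y$ is a rim robot. Its eight adjacent sites determine which side or corner its state represents.

Each rim robot therefore has a counterclockwise successor and a predecessor, and these operations are mutually inverse. Following successors gives a simple closed lattice path that turns only left. This is the boundary of a rectangle $R$, with the empty side facing outward.

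A robot outside $R$ and within distance $r$ of it would be seen, on the empty side, by the closest boundary robot. Rim states exclude this. By connectivity, $C\subseteq R$. Hence $R$ is the bounding box of $C$. The argument applies to every rim robot, so they all lie on the boundary of $R$.

Now scan a row of $R$ from the left. It begins with two robots, so its first empty site, if any, follows a sentinel. That sentinel is not a rim robot, so it has the state of a robot immediately left of a hole in $P_n$. The empty site is therefore surrounded by eight robots and followed by two. Continuing the scan shows that every empty site in $R$ is an isolated hole with such a sentinel on its left.

*Step 2: the library.* We use the following observation, valid for any placement of $P_n$.

> (∗) If $x$ is a sentinel of $C$, and $C$ agrees with $P_n$ on a label of $P_n$ contained in $W(x)$, then they agree on all of $W(x)$.

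Indeed, $x$ has the state of some robot $y$ of $P_n$. The label then occurs in $P_n$ at the same offset from $y$ as from $x$. By Lemma 2(1), $y=x$.

Suppose that a label occurs in $C$. Translate $C$ so that this occurrence coincides with the one in $P_n$. An inner empty site of the label lies in $R$, so it has a sentinel. By (∗), the two configurations agree on the label and on the two sites left of its first hole.

Call the robot immediately left of a label's first hole its *guard*. The guard of our label is now a sentinel of $C$, and (∗) applies to it. By (4), its window contains every label starting within distance $p$ of this label's start, together with the two sites left of that start. These steps connect all twelve labels of a bay, since $r+1-p\le p$. They also connect consecutive bays. Thus $C$ and $P_n$ agree on the windows of all guards.

For bay $j$, the upper and lower guards cover columns $x_j-p-1-r$ through $x_j+p-1+r$ in rows $\pm1,\dots,\pm(2r+1)$. The two middle side guards cover columns $x_j-2r-2$ through $x_j+2r$ of row 0, except for the site $o_j-e_1$. That site is seen by a sentinel of the left cell of the copied state. This sentinel sees a label by Lemma 2(2), so (∗) covers that site too.

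Since $x_m+p-1+r=p-q-2\ge0$, the configurations agree on the whole part of the block in columns $\le0$, and on the empty sites bordering it. Empty sites inside $R$ are isolated. Therefore $R$ has the same left, top and bottom sides as $P_n$.

It follows that all occurrences of labels in $C$ give the same translation. There is at least one occurrence: the upper left corner of $R$ has the state of the upper left corner of $P_n$, which sees the label starting at $(x_1-p,r+1)$. Fix this translation.

*Step 3: the tape.* Cell 0 agrees with $P_n$. Its sentinels see a label, so cell 1 agrees too.

Consider the sentinel of a hole in a positive column. If it saw a label, Step 2 and (∗) would give it the same position and state in $P_n$, contrary to Lemma 2(3). By Lemma 2(2,3), it therefore has a tape state or an end state. So the hole belongs to a cell, possibly shifted vertically, and another cell stands $p$ columns to the left at the same height.

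Follow these cells leftward until one lies in a column in $(-p,0]$. Its holes have no other hole within distance 4, so they are not label holes. The holes of the copied states lie in columns at most $x_m+p+1=p-q-r\le-p$. The cell we have reached is therefore cell 0.

Consequently, the holes in positive columns form unshifted cells in consecutive columns $p,2p,\dots,\ell p$, for some $\ell$. The last cell has no successor, so its sentinels have end states. This fixes the last two letters as $\omega\omega$ and the right side of $R$ at column $(\ell+1)p$. The sentinels of cells $1,\dots,\ell-1$ have tape states, so all triples are admissible.

Thus $C=B(w)$ for some word $w$. The number of robots forces $|w|=n+7$, and Lemma 1(2) applies. ∎

### 5.4 Proof of Convergence

**Proposition 3.** *For every machine, every range satisfying (3), and every $n\ge1$, the pattern $P_n$ is unique. Moreover, the following are equivalent:*

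1. *the machine can always halt at size $n$;*
2. *the baseline forms $P_n$;*
3. *some controller forms $P_n$.*

*Proof.* A static connected configuration of $N_n$ robots is settled, and Lemma 4 shows that it has $\Phi>0$. By Lemma 5, it is a running or idle block. Every running word has an enabled flip, so Lemma 3 leaves only $P_n$.

Clearly (2) implies (3). If (1) fails, start from the block of a plain word from which no final head is reachable. By Lemma 3, a controller that freezes the desired states stays among running blocks. So (3) fails.

Assume (1) and take any connected start. Among the configurations reachable by legal moves, choose one with the least value $\varphi$ of $\Phi$. If $\varphi=0$, Lemma 4 leads to $P_n$.

Otherwise, make legal rightward pushes for as long as possible. The result still has $\Phi=\varphi$, and it is settled by minimality. By Lemma 5, it is a block $B(w)$ with $w$ running or idle.

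Suppose that $w$ is running. Using Lemma 3, finish the current rule, run the machine to a final head, and flip $\star$. Call the resulting word $w^\star$. Each hole removes exactly two horizontal pairs, so $\Phi(B(w^\star))=\varphi$.

Again make legal rightward pushes for as long as possible. As before, we obtain a translate of $B(w')$, with $w'$ running or idle of size $n$. Pushes to the right preserve the number of robots in each row, so the translation is horizontal. But if $i$ is the number of the bit $\star$, then row $7i+1$ has one robot fewer in $B(w^\star)$ than in $B(w')$. This is a contradiction.

Hence $w$ is idle and $P_n$ is reachable. Proposition 2 gives (2). ∎

## 6 Time to completion

We apply the construction to a binary counter that advances only when its parity is guessed correctly.

The right symbols are $0,1$ and the left symbols are $\bar0,\bar1$. The heads are $\mathsf L,\mathsf G_0,\mathsf G_1,\mathsf I,\mathsf Z,\mathsf F$, and only $\mathsf F$ is final. The least significant digit comes first. With $j,x\in\{0,1\}$, the rules are:

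| Purpose | Rules |
|---|---|
| Guess | ${\vdash}\,\mathsf L\to{\vdash}\,\mathsf G_j$ |
| Compare | $\mathsf G_jx\to\mathsf Ix$ if $x=j$; $\ \mathsf G_jx\to\mathsf Zx$ if $x\ne j$; $\ \mathsf G_j{\dashv}\to\mathsf L{\dashv}$ |
| Increment | $\mathsf I1\to\bar0\mathsf I$; $\ \mathsf I0\to\mathsf L1$; $\ \mathsf I{\dashv}\to\mathsf F{\dashv}$ |
| Reset | $\mathsf Zx\to\bar0\mathsf Z$; $\ \mathsf Z{\dashv}\to\mathsf L{\dashv}$ |
| Return | $\bar x\mathsf L\to\mathsf Lx$ |

There are 12 symbols and 16 rules, so $\beta=12+4+32=48$ and $D=343$. Running and idle words use at most $15+5\cdot16+1=96$ letters. Since $96\cdot50\cdot96^3<2^{32}$, we may take $k=32$. Condition (3) then holds for all $r\ge500$.

**Theorem 1.** *Fix $r\ge500$. There are patterns $P_1,P_2,\dots$ with a common set of desired states and with $N=\gamma n+\gamma'$ robots, where $\gamma>0$ and $\gamma'$ depend only on $r$, such that:*

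1. *$P_n$ is unique and the baseline forms it.*
2. *There is a connected start from which every range-$r$ controller that forms $P_n$ needs at least $2^n$ moves in every run, and at least $2^{2^n}$ moves in expectation.*
3. *At range $r+1$, the pattern $P_n$ is reachable from every connected start in $O(N^4)$ legal moves, and the baseline forms it in $2^{O(N^4\log N)}$ expected moves.*

*Proof.* (1) From any machine word, the rules lead to a final head or to a word $\vdash\mathsf Lv\dashv$. In the latter word, let $\nu$ be the value of the counter $v$. The guess $j=\nu\bmod2$ increments $\nu$, or produces $\mathsf F$ if $\nu=2^n-1$. The other guess resets $\nu$ to zero. So the machine can always halt, and Proposition 3 applies.

(2) Start from the block of $\alpha\alpha\vdash\mathsf L0^n\dashv\omega\omega$. By Lemma 3, the swarm follows enabled flips until $\star$ appears, and cannot reach $P_n$ before then.

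Exactly one flip is enabled at each step, except at the words $\vdash\mathsf Lv\dashv$. There, two robots can each raise the flag of one guess. Both stand at the cell holding $\vdash$, so both see the triple $(\alpha,\vdash,\mathsf L)$. No digit of the counter is in sight. Their states, and hence their weights, are the same at every guess.

The guesses are therefore independent, with fixed probabilities $\pi_0$ and $\pi_1=1-\pi_0$. Reaching $\mathsf F$ from zero requires the $2^n$ consecutive guesses $0,1,0,1,\dots$. This gives the first bound. An attempt starting from zero succeeds before the next reset with probability
$$(\pi_0\pi_1)^{2^{n-1}}\le2^{-2^n}.$$
The expected number of attempts is thus at least $2^{2^n}$, and each attempt contains a move.

(3) Keep $P_n$ unchanged, but define states, neighbors and safety with range $r+1$. Lemma 2(1) does not involve the sensor. Lemma 2(3) still holds, with tape and end states taken at the new range, because $2p\ge p+q\ge r+3$ and $D+2\le r$. Lemma 2(2) becomes stronger, since the bay centers now see their labels too.

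Given these facts, the proofs of Lemmas 4 and 5 apply with the larger windows. In Step 3 of Lemma 5, every desired tape state now comes from the idle word. So the only settled connected configuration of $N$ robots with $\Phi>0$ is $P_n$.

From any start, repeatedly make a legal move that lowers $\Phi$ or a legal rightward push. There are at most $N$ moves of the first kind, with $O(N^2)$ pushes between them. We end at $P_n$ or at a configuration with $\Phi=0$, where Lemma 4 applies. Equation (1) gives the expected time. ∎

By Proposition 2, both bounds in part 2 are optimal among patterns formed by the baseline, up to the constant multiplying $N$ in the exponent.

## 7 Cost of verification

We give the verifier uniqueness for free and ask only about convergence.

**Definition 7.** A **uniform family** is given by a range $r$, a set of states $\mathcal S$, and integers $\gamma>0$ and $\gamma'$, with the following promise. For each $n\ge1$, there is a pattern $P_n$ of $\gamma n+\gamma'$ robots that has $\mathcal S_{des}(P_n)=\mathcal S$ and is unique in the sense of Definition 1.

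Section 4 and Proposition 3 compute a uniform family from any machine.

**Theorem 2.**

1. *Given a uniform family, with its range as part of the input, it is undecidable whether the baseline forms all of its patterns.*
2. *There is a fixed uniform family for which deciding whether the baseline forms $P_n$, with $n$ written in binary, is EXPSPACE-complete.*

*Proof.* Let $T$ be a deterministic Turing machine working on $n$ initially blank squares between end markers. Make its accepting state the final head. Allow each of its other heads to *restart*: move to the right end, blank the tape while returning left, and start $T$ again.

This is a machine in the sense of Section 4.1. If $T$ accepts on $n$ blank squares, restarting shows that it can always halt at size $n$. If $T$ does not accept, no final head is reachable from its initial word. By Proposition 3, the baseline forms $P_n$ exactly when $T$ accepts on $n$ blank squares.

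(1) Given a Turing machine $U$, let $T$ simulate $U$ on empty input while counting its steps in unary. Let $T$ accept if it runs out of squares, and reject if $U$ halts first. Then $T$ accepts for every $n$ if and only if $U$ never halts.

(2) By padding, there is an EXPSPACE-complete set $A$ of integers, written in binary, such that $n\in A$ can be decided in space $O(n)$. Let $T$ count its squares and accept exactly when $n\in A$. With a large enough alphabet, this fits on $n$ squares. This proves hardness.

For membership, a connected configuration has a description of $O(N)$ bits. We can enumerate all starts and test reachability of $P_n$ in space $O(N^2)$, since $\mathrm{NSPACE}(N)\subseteq\mathrm{DSPACE}(N^2)$ (Savitch 1970). By Proposition 2, this decides formation. ∎

## 8 Discussion

### 8.1 What Optimization Can Achieve

Theorem 1 separates the remedies proposed by Coppola et al. (2018, Sect. 8.3). At fixed range $r\ge500$, changing action probabilities or waiting probabilities cannot remove the doubly exponential worst case. Allowing unsafe moves does not help either, because the robots that could shorten the computation are in desired states and must stand still.

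A longer sensor does help for our patterns. With one more unit of range, a robot on the tape can tell that it is not at the center of a bay. The shortest route to the pattern then drops from exponential to polynomial length.

The bound of $2^n$ moves holds for any order of activation. The doubly exponential bound uses the random selection in Definition 2. Neither bound covers robots with memory.

### 8.2 State Explosion

The local test of Coppola et al. is offered only as a sufficient condition and says nothing about time, so our results do not contradict it. They show that it cannot be relaxed into an exact criterion.

In Theorem 2(2), all patterns share the same desired states and local transitions, and all are unique. Yet some are formed and others are not. An exact test must therefore take the swarm size into account, and the resulting problem is EXPSPACE-complete in its binary representation.

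## 9 Conclusion and Future Work

The requirement to hold a pattern can force a memoryless swarm to run an arbitrary linear-space computation before reaching it. For each fixed square sensor of range at least 500, the worst-case expected time among patterns of at most $N$ robots that the baseline forms is $2^{2^{\Theta(N)}}$, even with the best controller for each pattern.

We have not tried to minimize the range. The main remaining question is whether some patterns force superpolynomial time on every controller with the range-one sensor. It would also be useful to know whether the lower bound survives when each robot has one bit of private memory.

## References

Apt KR, Kozen DC (1986) Limits for automatic verification of finite-state concurrent systems. *Information Processing Letters* 22:307–309

Chalopin J, Das S, Kokkou M (2025) Silent self-stabilising leader election in programmable matter systems with holes. arXiv:2507.20201

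Coppola M, Guo J, Gill EKA, de Croon GCHE (2018) Provable emergent pattern formation by a swarm of anonymous, homogeneous, non-communicating, reactive robots with limited relative sensing and no global knowledge or positioning. arXiv:1804.06827

Coppola M, Guo J, Gill EKA, de Croon GCHE (2019a) Provable self-organizing pattern formation by a swarm of robots with limited knowledge. *Swarm Intelligence* 13:59–94

Coppola M, Guo J, Gill EKA, de Croon GCHE (2019b) The PageRank algorithm as a method to optimize swarm behavior through local analysis. *Swarm Intelligence* 13:277–319

Di Luna GA, Flocchini P, Santoro N, Viglietta G (2017) TuringMobile: a Turing machine of oblivious mobile robots with limited visibility and its applications. arXiv:1709.08800

Dumitrescu A, Suzuki I, Yamashita M (2004) Motion planning for metamorphic systems: feasibility, decidability, and distributed reconfiguration. *IEEE Transactions on Robotics and Automation* 20:409–418

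Fatès N, Marcovici I, Taati S (2021) Self-stabilisation of cellular automata on tilings. arXiv:2101.12682

Fischer M, Jung D, Meyer auf der Heide F (2017) Gathering anonymous, oblivious robots on a grid. arXiv:1702.03400

Gabel A, Krapivsky PL, Redner S (2010) Facilitated asymmetric exclusion. *Physical Review Letters* 105:210603

Gill J (1977) Computational complexity of probabilistic Turing machines. *SIAM Journal on Computing* 6:675–695

Hahn C, Harbig J, Kling P (2024) Forming large patterns with local robots in the OBLOT model. arXiv:2404.02771

Hearn RA, Demaine ED (2005) PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoretical Computer Science* 343:72–96

Koenig S, Simmons RG (1996) The effect of representation and knowledge on goal-directed exploration with reinforcement-learning algorithms. *Machine Learning* 22:227–250

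Savitch WJ (1970) Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4:177–192

Singh SP, Jaakkola T, Jordan MI (1994) Learning without state-estimation in partially observable Markovian decision processes. In: *Proceedings of the 11th International Conference on Machine Learning*, pp 284–292
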